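# THE EXACT PAYMENT FOR POINTWISE ADAPTATION WHEN INHOMOGENEOUS DATA ARE COLLECTED IN STAGES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate a regression function, or one of its derivatives, at a point, in Gaussian noise of known variance. The local smoothness is only known to lie in a compact interval. The design is chosen in $r$ stages under a budget $B$, and the price of an observation is a known regularly varying function of its distance to the point. A constant price is allowed for derivatives. We prove, uniformly in $r$, that adaptation divides the budget by $\log B\cdot\log_rB$, where $\log_r$ is the $r$-fold iterated logarithm, truncated below at one. Hence $\log^*B-O(1)$ stages are necessary and sufficient to match the rate of fully sequential sampling. When $\log_rB\to\infty$ and the first stage is non-random, we determine all attainable continuous profiles of asymptotic constants. They are described by one integral inequality, and in the case of equality the limiting distribution of the budget over the scales is unique. At the cost of $n$ observations from the degenerate design of Gaïffas (2007), the factor $\log n$ in his rate can be reduced to $\log_rn$, and no further.

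**Mathematics Subject Classification.** 62G05, 62G08, 62L05.

**Keywords and phrases.** Adaptive estimation, exact constants, inhomogeneous data, multistage design, regular variation.

## 1. Introduction

### 1.1. The model

An observation at $x\in[-1,1]\setminus\{0\}$ has the form
$$Y=f(x)+\sigma\xi,$$
where $\sigma>0$ is known and the errors $\xi$ are independent standard Gaussian variables. It costs $1/m(|x|)$. The known function $m:(0,1]\to(0,1]$ is continuous, non-decreasing, and regularly varying at $0$ with index $\gamma\ge0$. We want to estimate $\theta(f)=f^{(\nu)}(0)$, for an integer $\nu\ge0$ with $2\nu+\gamma>0$.

At each stage, an *$r$-stage procedure with budget $B$* chooses a finite list of points and observes them. The list is a measurable function of the earlier data and of an independent random seed. The total cost never exceeds $B$. Since an observation costs at least one, $r\ge B$ allows every sequential scheme.

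Fix $L>0$, $p\ge1$ and $S=[s_-,s_+]$, with $\nu<s_-<s_+$. The class $H(s,L)$ consists of the Borel functions $f$ such that
$$|f(x)-P(x)|\le L|x|^s,\qquad |x|\le1,$$
for a polynomial $P$ of degree less than $s$. We set $\theta(f)=P^{(\nu)}(0)$. The risk is
$$\mathcal R_p(\hat\theta,s)=\sup_{f\in H(s,L)}\big(\mathbb E_f|\hat\theta-\theta(f)|^p\big)^{1/p},$$
and $s\in S$ is unknown. We write $\log_1B=\log B$ and $\log_{r+1}B=\max(1,\log\log_rB)$. The first $r$ with $\log_rB=1$ is $\log^*B$.

### 1.2. Motivations

Gaïffas [7] estimates $f(0)$ from $n$ design points drawn from a density $\mu$ that varies regularly at $0$ with index $\beta>-1$. For a smoothness modulus $\omega$, his adaptive rate is $\omega(h)$, where
$$\omega(h)^2\mu([-h,h])=\sigma^2\,\frac{\log n}{n}.\tag{1.1}$$
For known smoothness the logarithm is absent [6]. The lower bound of [7] concerns the given design. We ask how far (1.1) can be improved by collecting the data differently.

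This question needs a price for closeness to the origin, and $\mu$ provides one. Put $m(h)=\mu([-h,h])$, so that $\gamma=1+\beta$. Then $1/m(h)$ is the mean number of draws needed to come within distance $h$ of the origin. The variables $m(|X_i|)$ are uniform, so the sample of [7] costs $(1+o_P(1))\,n\log n$.

We show that with $B=n\log n$ and $r$ stages, the best adaptive rate over $S$ is given by (1.1) with $\log_rn$ in place of $\log n$. In particular, no design fixed in advance improves the order of the rate of [7] throughout $S$, whereas a second stage turns $\log n$ into $\log\log n$. When $\log_rB\to\infty$ and the first stage is non-random, we also find the exact constants.

The model covers two other situations. Power-law prices are usual in simulation, where $x$ is a discretisation step [8]. The case $m\equiv1$, $\nu\ge1$ is numerical differentiation from $B$ noisy evaluations.

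For a given design, the logarithmic payment goes back to Lepski [14] and Brown and Low [4]. Exact constants were obtained by Lepski and Spokoiny [15] and Klemelä and Tsybakov [12]. For minimax theory with chosen evaluation points and a given smoothness, see [18, 13, 16]. Iterated logarithms are known to govern the number of rounds in discrete search problems [10, 1, 17]. Our elimination schedule and the stage-by-stage lower bound follow the pattern of that work; see also [11]. We know of no published result giving the dependence of the payment for pointwise adaptation on the number of stages, or its exact constant for a chosen design.

The mechanism is as follows. About $\log B$ bandwidths have to share the budget. A departure seen at a small bandwidth can only be trusted when its log-likelihood ratio is of order $\log B$. One stage can raise the information about the suspicious bandwidths from $t$ to about $e^t$, and no more.

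### 1.3. Organisation of the paper

Section 2 constructs the procedure. Section 3 gives its rate (Theorem 1) and its constants (Theorem 2). Section 4 contains the matching lower bounds (Theorems 3 and 4). The proofs are in Section 5, and the facts used about regular variation are in the appendix.

## 2. Construction of the procedure

### 2.1. Linear rules

For a polynomial $P$, put $[P]_s(x)=\operatorname{sgn}(P(x))\,(|P(x)|-|x|^s)_+$. Define
$$\mathcal E(s)=\inf\Big\{\frac12\int_{\mathbb R}[P]_s(x)^2|x|^{\gamma-1}dx\ :\ \deg P<s,\ P^{(\nu)}(0)=1\Big\}.\tag{2.1}$$
This is an optimal recovery problem of the kind studied in [19, 5]. We use a discrete version of it.

Let $K$ be the largest integer below $s_+$. For an integer $k$, set $\delta=1/k$ and $U=\{\pm e^{i\delta}:i\in\mathbb Z,\ |i|\le k^2\}$. Put
$$\langle g,g'\rangle=\frac\delta2\sum_{u\in U}g(u)g'(u)|u|^\gamma,\qquad \mathcal E_k(s)=\min_{\deg P\le K,\ P^{(\nu)}(0)=1}\langle[P]_s,[P]_s\rangle .$$
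For weights $\kappa\in\mathbb R^U$, the bias and variance coefficients are
$$b_s(\kappa)=\sum_u|\kappa_u||u|^s,\qquad V(\kappa)=\frac2\delta\sum_u\kappa_u^2|u|^{-\gamma}.$$

**Lemma 1.** *The function $\mathcal E$ is measurable and bounded away from $0$ and $\infty$ on $S$. For large $k$, the functions $\mathcal E_k$ are continuous and bounded below on $S$ by a common positive constant. For non-integer $s\in S$, $\liminf_k\mathcal E_k(s)\ge\mathcal E(s)$.*

*For large $k$ there are weights $\kappa^s$, continuous in $s\in S$, such that*
$$\sum_u\kappa^s_uQ(u)=Q^{(\nu)}(0)\quad(\deg Q\le K),\qquad b_s(\kappa^s)+\big(\mathcal E_k(s)V(\kappa^s)\big)^{1/2}=1.\tag{2.2}$$

### 2.2. The first stage

We locate a point by its logarithmic scale $y(x)=\log(1/|x|)/\log B$. The scale relevant to smoothness $s$ is $y_s=1/(2s+\gamma)$. Let $s(y)$ be the point of $S$ nearest to $(1/y-\gamma)/2$.

Fix $\eta\in(0,1)$. Take $\eta'>0$ so small that
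$$\mathcal Y=[y_{s_+}-\eta',\ y_{s_-}+\eta']\subset(0,1/\gamma),\qquad p(2\nu+\gamma)\eta'\le\eta,$$
where $1/0=\infty$. Let $w$ be continuous and positive on $(0,\infty)$, with $\int_{\mathcal Y}w<1$.

The bandwidths $h_0<\dots<h_J$ are the elements of $e^{\delta\mathbb Z}$ with $y(h_j)\in\mathcal Y$. At each point $x\in\bigcup_jh_jU$ we take
$$N(x)=\Big\lfloor\frac{\delta\,w(y(x))\,B\,m(|x|)}{2\log B}\Big\rfloor$$
observations, with average $\bar Y(x)$. These numbers tend to infinity uniformly, and the total cost is $B(\int_{\mathcal Y}w+o(1))$. With $s_j=s(y(h_j))$, set
$$Z_{1,j}=h_j^{-\nu}\sum_u\kappa_u^{s_j}\bar Y(h_ju),\qquad v_j^2=(1+\eta)\frac{\sigma^2\log B}{B}\,\frac{V(\kappa^{s_j})}{w(y(h_j))\,h_j^{2\nu}m(h_j)}.\tag{2.3}$$

For large $B$, (A.1) gives $Z_{1,j}=\theta_j+v_j\xi_{1,j}$. Here $\theta_j=\mathbb E_fZ_{1,j}$, and the $\xi_{1,j}$ are jointly Gaussian and centred, with variances at most one. By (A.2), there are an integer $C_0$ and a number $q<1$ such that
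$$C_0^{-1}\le\frac J{\log B}\le C_0,\qquad v_j\le C_0v_{j+1},\qquad v_{j+l}\le C_0q^lv_j\quad(l\ge0).\tag{2.4}$$
We take $C_0$ so large that errors whose indices differ by more than $C_0$ are independent.

A *replicate of $j$* is an independent copy of $Z_{1,j}$, computed from new observations on $h_jU$. It costs $O(B/\log B)$. The remaining budget therefore pays for $\varepsilon J$ replicates, for some fixed $\varepsilon>0$.

Given thresholds $\lambda_j$, start from $0$ and project successively onto the intervals $[Z_{1,j}\pm\lambda_jv_j]$, for $j=J,J-1,\dots,0$. We call the result the *projection estimator*. It is a variant of the interval forms of Lepski's method in [9, 3], and it is our estimator when $r=1$.

The *pilot* $\tilde\theta$ is the projection estimator with all thresholds equal to $\bar\lambda=(C_2\log B)^{1/2}$. By (2.4), we can fix $C_2$ so that
$$\sum_jv_je^{-\bar\lambda^2/(4p)}\le v_J.\tag{2.5}$$

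### 2.3. Bandwidth selection by elimination

Fix $C_1\ge1$ and a level $\ell\ge1$. Put $\lambda=(2(1+\eta)\ell)^{1/2}$. Let $A$ be the smallest integer with $2C_0C_1q^A\le\eta$, and let $D=2A+C_0$.

Define $\ell_1=\ell$ and $\ell_{i+1}=\min(e^{\ell_i},\log_2B)$, where $\log_2B$ is the iterated logarithm of Section 1.1. Let $R-1$ be the first $i$ with $\ell_i\ge\log_2B$. The procedure has $R$ stages. Set $t_1=1$ and
$$t_i=\lceil\ell_i\rceil,\qquad M_i=\big\lceil Je^{-(1+\eta/2)\ell_{i-1}}+\sqrt J\big\rceil\qquad(2\le i<R),$$
$$M_R=D\Big\lceil\frac{p+1}\eta\Big\rceil,\qquad t_R=\Big\lfloor\frac{\varepsilon J}{2(4A+1)(M_R+1)}\Big\rfloor .$$

An index $j\le J-A$ that is tested at stage $i$ is *eliminated* if
$$|Z_{i,j}-Z_{i,j+l}|\le(1+2\eta)\lambda v_j\quad\text{for all }A\le l<2A\text{ with }j+l\le J.\tag{2.6}$$
Indices above $J-A$ are never eliminated. The procedure runs as follows.

1. At stage 1, test every index.
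2. At stage $i=2,\dots,R$, select the $M_i+1$ smallest surviving indices, or all of them if there are fewer. For each $j$ within distance $2A$ of a selected index, let $Z_{i,j}$ be the average of $t_i$ replicates. Test the $M_i$ smallest selected indices.
3. Let $\hat j$ be the smallest final survivor. For each of the three indices
$$j=\hat j+A-1,\qquad j=(\hat j-1)_+,\qquad j=(\hat j-A-1)_+,\tag{2.7}$$
project the pilot onto $[Z_{R,j}\pm\bar\lambda t_R^{-1/2}v_j]$. The estimator $\hat\theta$ is the median of the three projections.

The index $\hat j$ is among those selected at stage $R$, so the quantities in step 3 have been observed. The projections limit the damage when $\hat j$ is much too small. The median removes the one index in (2.7) whose bias the tests may fail to control sharply.

## 3. Assessment of the procedure: upper bounds

### 3.1. An oracle inequality

We write $\|\cdot\|_p$ for the $L^p(\mathbb P_f)$ norm.

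**Proposition 1.** *There are constants $\ell_0,B_0,C$, independent of $r$, $\ell$ and $f$, with the following property. Let $B\ge B_0$, $r\ge2$ and $\ell\ge\max(\ell_0,\log_rB)$. Then the procedure uses at most $r$ stages and $\varepsilon J$ replicates. If $\theta\in\mathbb R$, $b$ and $j^*$ satisfy*
$$\max_{j\le j^*}|\theta_j-\theta|\le b\le C_1\lambda v_{j^*},$$
*then*
$$\|\hat\theta-\theta\|_p\le b+\Big(\frac{1+2\eta}{1-\eta}\lambda+C\Big)v_{j^*}.$$

### 3.2. The rate

Let $h(s)$ be the solution of
$$L^2h^{2s}m(h)=\sigma^2\,\frac{\log B\,\log_rB}{B},\tag{3.1}$$
and put
$$\psi_r(s)=Lh(s)^{s-\nu},\qquad\alpha(s)=\frac{s-\nu}{2s+\gamma}.$$
The exponent $\alpha$ is strictly increasing. If $m(h)=h^\gamma$, then
$$\psi_r(s)=L^{1-2\alpha(s)}\Big(\sigma^2\,\frac{\log B\,\log_rB}{B}\Big)^{\alpha(s)}.$$
If $s$ is known, spending the whole budget on one bandwidth gives (3.1) without the two logarithms.

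As in [7], let $\operatorname{osc}f(h)$ be the uniform distance on $[-h,h]$ from $f$ to the polynomials of degree at most $K$.

**Theorem 1.** *There are $C$ and $B_0$ such that, for all $B\ge B_0$ and $r\ge1$, some $r$-stage procedure with a non-random first stage satisfies*
$$\mathcal R_p(\hat\theta,s)\le C\psi_r(s)\quad\text{for all }s\in S.$$
*Suppose moreover that $\nu=0$. Let $\omega$ be continuous and regularly varying with index in $S$, and let $h$ be the smallest solution of $\omega(h)^2m(h)=\sigma^2\log B\log_rB/B$. For $B$ large enough, depending on $\omega$, the same procedure satisfies $\|\hat\theta-f(0)\|_p\le C\omega(h)$ whenever $\operatorname{osc}f(h)\le\omega(h)$.*

### 3.3. The constants

We consider two regimes as $B\to\infty$, each with a weight $a$:
$$\begin{array}{lll}\text{(I)}&r=1,&a(s)=p\,(\alpha(s_+)-\alpha(s));\\[2pt] \text{(II)}&r=r(B)\ge2\text{ and }\log_rB\to\infty,\quad&a(s)=1.\end{array}$$
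Every fixed $r$ is covered.

A *profile* is a continuous function $c:S\to(0,\infty)$. A family of $r$-stage procedures *attains $c$* if
$$\limsup_{B\to\infty}\ \sup_{s\in S}\frac{\mathcal R_p(\hat\theta,s)}{c(s)\psi_r(s)}\le1.$$
Define
$$\Phi(c)=\int_S\frac{4a(s)}{(2s+\gamma)^2\,\mathcal E(s)}\,c(s)^{-1/\alpha(s)}\,ds.\tag{3.2}$$

**Theorem 2.** *In either regime, if $\Phi(c)\le1$, then $c$ is attained by procedures with a non-random first stage. In regime* (II), *one family of procedures attains $c$ for all $p\ge1$ simultaneously.*

### 3.4. Explicit examples

By convexity, the polynomials in (2.1) may be taken even when $\nu$ is even, and odd when $\nu$ is odd.

**Example.** Let $\nu=0$, $\gamma=1+\beta$ and $S\subset(0,2]$. Then $P=1$ and $\mathcal E(s)=2s^2/(\gamma(s+\gamma)(2s+\gamma))$. In regime (II), the condition $\Phi(c)\le1$ reads
$$\int_S\frac{2\gamma(s+\gamma)}{s^2(2s+\gamma)}\,c(s)^{-(2s+\gamma)/s}ds\le1.$$

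**Example.** Let $\nu=1$, $m\equiv1$ and $S\subset(1,3]$. Then $P(x)=x$ and $\mathcal E(s)=(s-1)^2/(2s(s+1))$. For any positive continuous probability density $\varrho$ on $S$, two stages estimate $f'(0)$ with risk at most
$$(1+o(1))\,L^{1/s}\Big(\frac{2(s+1)}{s(s-1)^2\varrho(s)}\cdot\frac{\sigma^2\log B\,\log\log B}{B}\Big)^{(s-1)/(2s)}.$$
This profile satisfies $\Phi(c)=1$.

## 4. Optimality

### 4.1. The payment for adaptation

**Theorem 3.** *There are $c_*>0$ and $B_0$ such that, for all $B\ge B_0$ and $r\ge1$, every $r$-stage procedure, randomised or not, satisfies*
$$\sup_{s\in S}\frac{\mathcal R_p(\hat\theta,s)}{\psi_r(s)}\ge c_*.$$

Theorems 1 and 3 identify the payment as $\log B\log_rB$. It is of order $\log B$, as for fully sequential sampling, if and only if $r\ge\log^*B-O(1)$.

### 4.2. The exact lower bound and the optimal design

Let $\varpi_B$ be the distribution of first-stage spending over the scales. It gives mass $1/(Bm(|x|))$ to $y(x)$ for each first-stage observation at $x$. If the first stage is random, we take the expectation of this measure. Its total mass is at most one. Define
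$$w_c(y_s)=\frac{2a(s)}{\mathcal E(s)\,c(s)^{1/\alpha(s)}}\qquad(s\in S),$$
and $w_c=0$ elsewhere. Then $\int w_c(y)\,dy=\Phi(c)$.

**Theorem 4.** *Suppose that a family of procedures attains $c$, and that one of the following holds:*

- *the regime is* (I) *or* (II), *and the first stage is non-random;*
- *the regime is* (II), *and $c$ is attained for all $p\ge1$.*

*Then $\Phi(c)\le1$. If $\Phi(c)=1$, then $\varpi_B$ converges weakly to $w_c(y)\,dy$.*

Thus $\Phi(c)\le1$ describes exactly the attainable profiles. When $\Phi(c)=1$, the first stage must receive all but $o(B)$ of the budget, although the later stages change the rate. With one stage, $\Phi$ is proportional to $p$. With two or more, the loss exponent disappears from the constant.

**Remark.** We do not determine the exact constant when $\log_rB$ stays bounded. Nor do we decide whether randomising the first stage can improve the constant for a single $p$.

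## 5. Proofs

We write $\Lambda=\log_rB$. The constants $C$ may change from line to line, but do not depend on $B$, $r$ or $f$.

### 5.1. Preparatory results and proofs of Theorems 1 and 2

**Proof of Lemma 1.** The choice $P=x^\nu/\nu!$ bounds $\mathcal E$ from above on $S$. For fixed $P$, the integral in (2.1) is either continuous or identically infinite on $\{s>\deg P\}$. Hence $\mathcal E$ is upper semicontinuous, and so measurable.

Consider a sequence $k\to\infty$ and points $s^{(k)}\to s$ in $S$ along which $\mathcal E_k(s^{(k)})$ is bounded. The terms with $u\in[1,2]$ bound the coefficients of the minimising polynomials. A subsequence therefore converges to some $P$ with $P^{(\nu)}(0)=1$. The Riemann sums converge on compact subsets of $\mathbb R\setminus\{0\}$. Along that subsequence,
$$\liminf\mathcal E_k(s^{(k)})\ge\frac12\int[P]_s^2|x|^{\gamma-1}dx.$$
The right side is positive, because $|P(x)|>|x|^s$ for small $x\ne0$. If $s$ is not an integer, its finiteness forces $\deg P<s$, so it is at least $\mathcal E(s)$. This proves both lower bounds on $\mathcal E_k$. The same argument with integrals gives $\inf_S\mathcal E>0$.

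Now fix a large $k$. Let $P$ be a minimiser, and put $g=[P]_s$ on $U$. The vector $g$ is the point of least norm in the closed convex set
$$\{Q-z:\ \deg Q\le K,\ Q^{(\nu)}(0)=1,\ |z(u)|\le|u|^s\text{ for all }u\in U\}.$$
This set is continuous in $s$ for the Hausdorff distance. Hence $g$ and $\mathcal E_k$ are continuous in $s$.

The first-order condition is $\langle g,Q\rangle=0$ whenever $Q^{(\nu)}(0)=0$. It follows that $\langle g,Q\rangle=\zeta Q^{(\nu)}(0)$ for all $Q$ of degree at most $K$, where
$$\zeta=\langle g,P\rangle=\mathcal E_k(s)+\langle|g|,|\cdot|^s\rangle>0.$$
Take $\kappa^s_u=\delta g(u)|u|^\gamma/(2\zeta)$. Then $b_s(\kappa^s)=1-\mathcal E_k(s)/\zeta$ and $V(\kappa^s)=\mathcal E_k(s)/\zeta^2$, which gives (2.2). □

**A bound for projections.** If $x'$ is the projection of $x$ onto $[z-d,z+d]$, then for every $\theta$,
$$|x'-\theta|\le|z-\theta|+d,\qquad|x'-\theta|\le\max\big(|x-\theta|,\ |z-\theta|-d\big).\tag{5.1}$$
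For the second inequality, suppose that $x<z-d$, so that $x'=z-d$. If $x'\le\theta$, the projection has moved $x$ towards $\theta$. Otherwise $|x'-\theta|=z-\theta-d$. The case $x>z+d$ is symmetric.

Suppose that $|\theta_j-\theta|\le b$ for $j\le j^*$. Apply the first inequality at $j^*$ and the second at all smaller indices. The error of the projection estimator is then at most
$$b+(\lambda_{j^*}+|\xi_{1,j^*}|)v_{j^*}+\sum_{j<j^*}v_j(|\xi_{1,j}|-\lambda_j)_+.\tag{5.2}$$
We also use two bounds for a centred Gaussian variable $\xi$ of variance at most one, valid for $t\ge0$:
$$\mathbb P(|\xi|>t)\le e^{-t^2/2},\qquad\|(|\xi|-t)_+\|_p\le C_pe^{-t^2/(2p)}.\tag{5.3}$$

**Proof of Proposition 1.** We may generate
$$Z_{i,j}=\theta_j+t_i^{-1/2}v_j\xi_{i,j}$$
in advance for all $i$ and $j$, with independent rows. The procedure reveals only some of these variables.

*Step 1: stages and cost.* We have $\ell_1\ge\log_rB$ and $\exp(\log_{i+1}B)\ge\log_iB$. So one of $\ell_1,\dots,\ell_{r-1}$ is at least $\log_2B$, and $R\le r$.

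Since $e^x\ge2x$, we have $\ell_i\ge2^{i-1}\ell$ for $i\le R-2$. Consequently $R=O(\log\log\log B)$ and $\sum_it_i^{-1/2}\le C$.

Stage $i\ge2$ uses at most $(4A+1)(M_i+1)t_i$ replicates. The last stage uses at most $\varepsilon J/2$. For $2\le i<R$,
$$(M_i+1)t_i\le2Je^{-\eta\ell_{i-1}/2}+2(\sqrt J+2)\log_2B.$$
These stages together use at most $\varepsilon J/2$ replicates when $\ell_0$ and $B_0$ are large.

*Step 2: the selected index is rarely too small.* Call $j$ *null* if $j\le j^*-2A$. For such $j$ and $A\le l<2A$, the choice of $A$ gives
$$|\theta_j-\theta_{j+l}|\le2b\le\eta\lambda v_j,\qquad v_{j+l}\le\eta v_j.$$
The difference in (2.6) has standard deviation at most $(1+\eta)v_jt_i^{-1/2}$. Hence a null index violates (2.6) at stage $i$ with probability at most
$$\pi_i=Ae^{-\lambda^2t_i/2}.$$
For $i<R$ we have $\pi_i\le Ae^{-(1+\eta)\ell_i}$.

Let $N_i$ be the number of null indices that violate (2.6) in row $i$, whether or not they are tested. These events are independent within each residue class modulo $D$. If $N_i>M$, some class contains at least $\lceil M/D\rceil$ violations. A union bound over subsets gives
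$$\mathbb P(N_i>M)\le D\Big(\frac{eD(J+1)\pi_i}{M}\Big)^{M/D},\tag{5.4}$$
provided that the expression in parentheses is at most one.

For $M=M_{i+1}$ and $i\le R-2$, that expression is at most $2eDAe^{-\eta\ell_i/2}\le1/2$. Thus
$$\mathbb P(N_i>M_{i+1})\le D2^{-\sqrt J/D}.$$
Next, $\pi_{R-1}\le A(\log B)^{-1-\eta}$, so (5.4) gives
$$\mathbb P(N_{R-1}>M_R)\le C(\log B)^{-p-1}.$$
Finally, $\mathbb P(N_R>0)\le(J+1)Ae^{-t_R}$, and $t_R$ is of order $\log B$.

Suppose that $N_i\le M_{i+1}$ for all $i<R$ and that $N_R=0$. The null indices form an initial segment. By induction, all surviving null indices are tested at each stage, and none survives stage $R$. Therefore the event $F=\{\hat j\le j^*-2A\}$ satisfies
$$\mathbb P(F)\le(\log B)^{-p}\qquad(B\ge B_0).\tag{5.5}$$

*Step 3: the error outside $F$.* Put
$$G=\sum_{i\le R}\ \sum_{j\ge(j^*-3A)_+}t_i^{-1/2}v_j|\xi_{i,j}|.$$
By (2.4) and Step 1, $\|G\|_p\le Cv_{j^*}$.

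Let $j^*+A\le j\le\hat j+A-1$. We can join $j^*$ to $j$ by steps whose lengths lie in $[A,2A)$. Each step starts below $\hat j$, hence at an eliminated index. Along the chain, the $v$'s decrease by a factor $\eta$ or less at each step. Summing the corresponding inequalities (2.6), in which each noise term appears at most twice, we get
$$|\theta_j-\theta|\le b+\frac{1+2\eta}{1-\eta}\lambda v_{j^*}+2G.\tag{5.6}$$
This bound also holds for $j\le j^*$.

Among the indices up to $\hat j+A-1$, only those strictly between $j^*$ and $j^*+A$ are left. At most one of the three indices (2.7) lies there. Outside $F$, all three are at least $j^*-3A$. Their projection intervals therefore have half-width at most $Cv_{j^*}$, since $\bar\lambda t_R^{-1/2}\le C$.

By the first inequality in (5.1), at least two of the projections lie within
$$b+\frac{1+2\eta}{1-\eta}\lambda v_{j^*}+3G+Cv_{j^*}\tag{5.7}$$
of $\theta$. So does the median.

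*Step 4: the error on $F$.* On $F$, the three indices are at most $j^*$. The second inequality in (5.1), together with (5.2), gives $|\hat\theta-\theta|\le b+X$, where
$$X=(\bar\lambda+|\xi_{1,j^*}|)v_{j^*}+\sum_jv_j\big[(|\xi_{1,j}|-\bar\lambda)_++(|\xi_{R,j}|-\bar\lambda)_+\big].$$
By (2.4), (2.5) and (5.3), $\|X\|_{2p}\le C(\log B)^{1/2}v_{j^*}$. The Cauchy–Schwarz inequality and (5.5) give $\|X\mathbf 1_F\|_p\le Cv_{j^*}$. Everywhere, the error is at most (5.7) plus $X\mathbf 1_F$. This proves the proposition. □

**Proof of Theorem 1.** Fix a large $k$, take $\eta=1/2$, and take $w$ constant. For $f\in H(s,L)$, (2.2) gives
$$|\theta_j-\theta(f)|\le Lh_j^{s-\nu}b_s(\kappa^{s_j}).\tag{5.8}$$
Let $j^*$ be the largest index with $h_j\le h(s)$. By (A.3), $y(h(s))$ lies well inside $\mathcal Y$. We may take $b=C\psi_r(s)$, and (2.3) gives $v_{j^*}\asymp\psi_r(s)\Lambda^{-1/2}$, uniformly in $s$ and $r$.

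For $r=1$, use the pilot, with (5.2) and (2.5). For $r\ge2$, fix $C_1$ so large that $b\le C_1\Lambda^{1/2}v_{j^*}$, and apply Proposition 1 with $\ell=\max(\ell_0,\Lambda)$.

For the second assertion, let $j^*$ be the largest index with $e^kh_j\le h$. For $j\le j^*$, polynomial reproduction gives
$$|\theta_j-f(0)|\le\Big(1+\sum_u|\kappa^{s_j}_u|\Big)\operatorname{osc}f(h)\le C\omega(h).$$
Also $v_{j^*}\asymp\omega(h)\Lambda^{-1/2}$. These constants do not depend on $\omega$, so one choice of $C_1$ serves for both assertions. □

**Proof of Theorem 2.** Suppose first that $\Phi(c)<1$. Put $\bar a=a+\eta$ and
$$w(y)=\frac{2\bar a(s)}{\mathcal E_k(s)\,c(s)^{1/\alpha(s)}}\quad\text{at }s=s(y).$$
Lemma 1 and the reverse Fatou lemma show that $\int_{\mathcal Y}w<1$ when $k$ is large and $\eta,\eta'$ are small.

Fix $s\in S$ and let $h^*=c(s)^{1/(s-\nu)}h(s)$, so that $L(h^*)^{s-\nu}=c(s)\psi_r(s)$. Let $j^*$ be the largest index with $h_j\le h^*$. All limits below are uniform in $s$.

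If $0\le j^*-j\le\sqrt{\log B}$, then $s_j-s\to0$. For smaller $j$ we have $h_j/h^*\to0$. By (5.8) and the continuity of the weights, we may take
$$b=c(s)\psi_r(s)\big(b_s(\kappa^s)+o(1)\big).$$
Set $\lambda_j=(2\bar a(s_j)\Lambda)^{1/2}$. Equations (2.3), (3.1) and (A.1) give
$$\lambda_{j^*}^2v_{j^*}^2=(1+\eta+o(1))\,\mathcal E_k(s)V(\kappa^s)\,\big(c(s)\psi_r(s)\big)^2\,(h^*/h_{j^*})^{2\nu+\gamma}.$$
Since $1\le h^*/h_{j^*}\le e^\delta$, we have $b\le C\lambda_{j^*}v_{j^*}$. Moreover, (2.2) yields
$$b+\lambda_{j^*}v_{j^*}\le\big((1+\eta)^{1/2}e^{\delta(\nu+\gamma/2)}+o(1)\big)\,c(s)\psi_r(s).\tag{5.9}$$

In regime (II), all the $\lambda_j$ equal the threshold $\lambda$ of level $\ell=\Lambda$, which tends to infinity. Proposition 1 bounds the risk by (5.9) multiplied by $(1+2\eta)/(1-\eta)+o(1)$.

In regime (I), use the projection estimator with thresholds $\lambda_j$. Uniformly in $j$,
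$$v_j=B^{-(1-(2\nu+\gamma)y(h_j))/2+o(1)}\le B^{-\alpha(s_j)+\eta/(2p)+o(1)}.$$
The definition of $a$ then gives
$$\sum_jv_je^{-\lambda_j^2/(2p)}\le B^{-\alpha(s_+)-\eta/(2p)+o(1)}=o(\psi_1(s)).$$
Also $v_{j^*}=o(\psi_1(s))$. By (5.2) and (5.3), the risk is bounded by the right side of (5.9).

In both regimes, the factor multiplying $c(s)\psi_r(s)$ can be made arbitrarily close to one. If $\Phi(c)=1$, apply this conclusion to $tc$ with $t>1$ and let $t\downarrow1$. A diagonal choice of the parameters gives a family attaining $c$.

In regime (II), $\Phi$ does not depend on $p$. A further diagonal choice, with $p\to\infty$ slowly, gives the last assertion, since $L^p$ norms increase with $p$. □

### 5.2. Preparatory results and proofs of Theorems 3 and 4

For a function $f$, let $T_i(f)$ be the sum of $f(x)^2/(2\sigma^2)$ over the observations of the first $i$ stages. We write $\mathbb P_0$ for the law under $f=0$. The next lemma applies the change of measure behind [14, 4] at the end of every stage.

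**Lemma 2.** *For any $r$-stage procedure, any event $E$ and any numbers $0<\tau_i<\rho_i$,*
$$\mathbb P_f(E)\le\mathbb P_0(T_1>\tau_1)+\sum_{i=1}^re^{-(\rho_i-\tau_i)^2/(4\tau_i)}+\mathbb E_0T_r\sum_{i=1}^{r-1}\frac{e^{\rho_i}}{\tau_{i+1}}+e^{\rho_r}\mathbb P_0(E).\tag{5.10}$$

**Proof.** Let $\mathcal F_i$ be generated by the seed and the first $i$ stages. Then $T_{i+1}$ is $\mathcal F_i$-measurable. The law of $T_1$ is the same under $\mathbb P_0$ and $\mathbb P_f$.

Let $\mathcal L_i$ be the log-likelihood ratio of $\mathbb P_f$ to $\mathbb P_0$ on $\mathcal F_i$. Under $\mathbb P_f$ we have $\mathcal L_i=T_i+W_i$, where $W_i$ is the sum of the terms $f(x)\xi/\sigma$. Conditioning stage by stage shows that $\mathbb E_f\exp(zW_i-z^2T_i)=1$ for every $z$. Taking $z=(\rho_i-\tau_i)/(2\tau_i)$, we get
$$\mathbb P_f(T_i\le\tau_i,\ \mathcal L_i>\rho_i)\le e^{-(\rho_i-\tau_i)^2/(4\tau_i)}.$$
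For $i<r$, a change of measure on $\mathcal F_i$ and Markov's inequality give
$$\mathbb P_f(\mathcal L_i\le\rho_i,\ T_{i+1}>\tau_{i+1})\le e^{\rho_i}\,\mathbb E_0T_r/\tau_{i+1}.$$
If $T_1\le\tau_1$ and none of these events occurs, then $\mathcal L_r\le\rho_r$ by induction. Finally, $\mathbb P_f(E,\ \mathcal L_r\le\rho_r)\le e^{\rho_r}\mathbb P_0(E)$. □

We now construct a continuum of alternatives about which one unit of budget gives little information on average, wherever it is spent.

**Lemma 3.** *Let $s^\circ$ be an interior point of $S$, and let $\mathcal E'>\mathcal E(s^\circ)$. Let $\mathcal I$ be a sufficiently short closed interval centred at $y_{s^\circ}$, and let $\Gamma>0$. For large $B$ there are $s_B(y)\in S$ and $f_y\in H(s_B(y),L)$, for $y\in\mathcal I$, such that*
$$s_B(y)\to s(y),\qquad\theta(f_y)\sim\Gamma^{\alpha(s_B(y))}\psi_r(s_B(y)),\tag{5.11}$$
*uniformly in $y$ and $r$. Moreover, for every $x$,*
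$$\int_{\mathcal I}\frac{f_y(x)^2}{2\sigma^2}\,dy\le\frac{\Gamma\mathcal E'\Lambda}{2}\cdot\frac{\chi_B(x)}{Bm(|x|)}.\tag{5.12}$$
*Here $0\le\chi_B\le1$, and for each $d>0$, $\chi_B\to0$ uniformly on $\{x:\operatorname{dist}(y(x),\mathcal I)\ge d\}$. The allowed length of $\mathcal I$ does not depend on $\Gamma$.*

**Proof.** Choose $P$ of degree less than $s^\circ$, with the parity of $\nu$ and with $P^{(\nu)}(0)=1$, such that
$$\int_0^\infty[P]_{s^\circ}(u)^2u^{\gamma-1}du<\mathcal E'.$$
For $\epsilon>0$, put
$$\phi(u)=(1+\epsilon)\max(u^{\gamma+\epsilon},u^{\gamma-\epsilon})\sup_{|s-s^\circ|\le\epsilon}[P]_s(u)^2.$$
For small $\epsilon$, this function has bounded support. Near zero it is at most $CP(u)^2u^{\gamma-\epsilon}$, and $P(0)=0$ if $\gamma=0$. By dominated convergence, we can fix $\epsilon$ so that $\int_0^\infty\phi(u)\,du/u\le\mathcal E'$. Take $\mathcal I$ so short that $(1/y-\gamma)/2$ is interior to $S$ and within $\epsilon/2$ of $s^\circ$ for all $y\in\mathcal I$.

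For $h=B^{-y}$, define $s=s_B(y)$ by
$$L^2h^{2s}m(h)=\Gamma\sigma^2\Lambda\log B/B,$$
and put $f_y(x)=Lh^s[P]_s(x/h)$. Since $|[P]_s(u)-P(u)|\le|u|^s$, we have $f_y\in H(s,L)$ and $\theta(f_y)=Lh^{s-\nu}$. Then (5.11) follows from the appendix.

Write $u=|x|/h$. The function $[P]_s^2$ is even, so (A.2) gives
$$\frac{f_y(x)^2}{2\sigma^2}=\frac{\Gamma\Lambda\log B}{2Bm(|x|)}\,[P]_s(u)^2\,\frac{m(uh)}{m(h)}\le\frac{\Gamma\Lambda\log B}{2Bm(|x|)}\,\phi(u).$$
Integrate over $y$, using $dy=du/(u\log B)$. This gives (5.12) with
$$\chi_B(x)=\frac1{\mathcal E'}\int_{\{|x|B^y:\,y\in\mathcal I\}}\phi(u)\,\frac{du}u.$$
If $\operatorname{dist}(y(x),\mathcal I)\ge d$, then $|\log u|\ge d\log B$ throughout this domain. Hence $\chi_B(x)\to0$ uniformly. □

Summing (5.12) over the observations and using the budget constraint, we obtain
$$\int_{\mathcal I}\mathbb E_0T_r(f_y)\,dy\le\Gamma\mathcal E'\Lambda/2.\tag{5.13}$$

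**Proof of Theorem 3.** We may assume that $\mathcal R_p(\hat\theta,s_+)\le\psi_r(s_+)$, since otherwise there is nothing to prove. Fix $s^\circ$, $\mathcal E'$ and $\mathcal I$ as in Lemma 3. By (5.13), some $f=f_y$ satisfies $\mathbb E_0T_r\le C\Gamma\Lambda$, with $C$ independent of $\Gamma$.

Let $E=\{|\hat\theta|>\theta(f)/2\}$. The zero function belongs to $H(s_+,L)$, and $s_B(y)$ stays away from $s_+$. Markov's inequality and (A.3) therefore give
$$\mathbb P_0(E)\le B^{-c_0}$$
for large $B$, uniformly in $r$. The constant $c_0>0$ does not depend on $\Gamma$.

Put $\epsilon=\min(1,c_0)/4$, and let $\Lambda^\circ>1$ be a large constant. Suppose that $\Lambda\ge\Lambda^\circ$. Then $\log_iB=\exp(\log_{i+1}B)$ for $i<r$. Apply Lemma 2 with
$$\tau_i=\epsilon\log_{r+1-i}B,\qquad\rho_i=2\tau_i.$$
The four terms of (5.10) are at most, respectively,
$$\frac{C\Gamma}\epsilon,\qquad\sum_{i\le r}e^{-\epsilon\log_iB/4},\qquad\frac{C\Gamma\Lambda}\epsilon\sum_{i<r}(\log_iB)^{-1/2},\qquad B^{-c_0/2}.$$
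The second is at most $1/8$ when $\Lambda^\circ$ is large. The quantity $\Lambda\sum_{i<r}(\log_iB)^{-1/2}$ is bounded by an absolute constant. Hence $\mathbb P_f(E)\le1/2$ for small $\Gamma$ and large $B$.

Suppose instead that $\Lambda<\Lambda^\circ$. The Kullback–Leibler divergence $\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_f)$ equals $\mathbb E_0T_r\le C\Gamma\Lambda^\circ$. After decreasing $\Gamma$, Pinsker's inequality again gives $\mathbb P_f(E)\le1/2$.

In both cases $\mathbb E_f|\hat\theta-\theta(f)|\ge\theta(f)/4$. The theorem follows from (5.11). □

**Proof of Theorem 4.** Let $\varpi$ be a weak limit point of the measures $\varpi_B$ on the compact space $[0,\infty]$. We work along a subsequence converging to it.

It suffices to show that the Lebesgue derivative $\varpi'$ is at least $w_c$ almost everywhere. Indeed, this gives $\varpi\ge w_c(y)\,dy$. Since $\varpi$ has mass at most one, we obtain $\Phi(c)\le1$. If $\Phi(c)=1$, every limit point equals $w_c(y)\,dy$.

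Suppose, to the contrary, that $\varpi'(y_{s^\circ})<w_c(y_{s^\circ})$ for an interior point $s^\circ$ at which the derivative exists. Write $a^\circ=a(s^\circ)$.

*Step 1: an alternative neglected by the first stage.* Choose $\Gamma>c(s^\circ)^{1/\alpha(s^\circ)}$ and $\mathcal E'>\mathcal E(s^\circ)$ so that $\Gamma\mathcal E'\varpi'(y_{s^\circ})/2<a^\circ$. We can then choose a small $\eta>0$ and a short interval $\mathcal I$, as in Lemma 3, such that
$$\frac{\Gamma\mathcal E'\varpi(\mathcal I)}{2|\mathcal I|}<a^\circ-5\eta.$$
We also arrange that, for $s=s(y)$ with $y\in\mathcal I$,
$$(1-\eta)\Gamma^{\alpha(s)}>(1+\eta)c(s),\qquad a(s)>a^\circ-\eta/2.\tag{5.14}$$

Sum (5.12) over the first-stage observations. The upper limit of $\varpi_B$ on a closed $d$-neighbourhood of $\mathcal I$ is at most the $\varpi$-measure of that neighbourhood. Outside it, $\chi_B$ tends to zero uniformly. Taking $d$ small, we find that for large $B$,
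$$\frac1{|\mathcal I|}\int_{\mathcal I}\mathbb E_0T_1(f_y)\,dy\le(a^\circ-4\eta)\Lambda.$$
By (5.13), the corresponding average of $\mathbb E_0T_r(f_y)$ is at most $C\Lambda$. Some $y$ thus makes $\mathbb E_0T_1+(\eta/C)\mathbb E_0T_r$ at most $(a^\circ-3\eta)\Lambda$. For $f=f_y$ and $s=s_B(y)$ we obtain
$$\mathbb E_0T_1\le(a^\circ-3\eta)\Lambda,\qquad\mathbb E_0T_r\le C'\Lambda.\tag{5.15}$$

*Step 2: the later stages cannot compensate.* Let $E=\{|\hat\theta|>\eta\,\theta(f)\}$. The risk bound at $f=0$ gives
$$\mathbb P_0(E)\le B^{-p(\alpha(s_+)-\alpha(s))+o(1)}.\tag{5.16}$$
In Lemma 2, take $\tau_1=(a^\circ-2\eta)\Lambda$ and $\rho_1=(a^\circ-\eta)\Lambda$.

In regime (I), $\Lambda=\log B$. The second term of (5.10) tends to zero, and the third is absent. The fourth tends to zero by (5.14) and (5.16).

In regime (II), $a^\circ=1$, and (5.16) is at most $B^{-c_0}$ for some $c_0>0$. Put $\epsilon=\min(1,c_0)/4$. For $i\ge2$, take $\tau_i=\epsilon\log_{r+1-i}B$ and $\rho_i=2\tau_i$. The second term of (5.10) tends to zero because $\Lambda\to\infty$. The fourth is at most $B^{-c_0/2}$. Since $\log_{r-1}B=e^\Lambda$, the third is at most
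$$\frac{C'\Lambda}\epsilon\Big(e^{-\eta\Lambda}+\sum_{i\le r-2}(\log_iB)^{-1/2}\Big),$$
which tends to zero.

In both regimes, therefore,
$$\mathbb P_f(E)\le\mathbb P_0(T_1>\tau_1)+o(1).\tag{5.17}$$

*Step 3: conclusion.* Outside $E$, (5.11) and (5.14) give
$$|\hat\theta-\theta(f)|\ge(1-\eta)\theta(f)\ge(1+\eta-o(1))\,c(s)\psi_r(s).$$
If the first stage is non-random, then $T_1<\tau_1$ by (5.15). Thus $\mathbb P_f(E)\to0$, and the normalised risk is at least $1+\eta-o(1)$. This contradicts the attainment of $c$.

Under the second hypothesis of the theorem, (5.15) and Markov's inequality give
$$\mathbb P_0(T_1>\tau_1)\le\frac{1-3\eta}{1-2\eta}\le1-\eta.$$
By (5.17), for every $p$ the normalised risk is at least $\eta^{1/p}(1+\eta)-o(1)$. This exceeds one for large $p$, which is again a contradiction. □

## Appendix A. Facts on regular variation

We use the uniform convergence theorem and Potter's bounds [2, Section 1.5]. The first states that
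$$m(uh)/m(h)\to u^\gamma\qquad(h\to0),\tag{A.1}$$
uniformly for $u$ in compact subsets of $(0,\infty)$. The second states that, for every $\epsilon>0$ and all sufficiently small $h$ and $uh$,
$$m(uh)/m(h)\le(1+\epsilon)\max(u^{\gamma+\epsilon},u^{\gamma-\epsilon}).\tag{A.2}$$

In particular, $m(h)=h^{\gamma+o(1)}$. Since $1\le\log_rB\le\log B$, it follows that
$$h(s)=B^{-y_s+o(1)},\qquad\psi_r(s)=B^{-\alpha(s)+o(1)},\tag{A.3}$$
uniformly in $s\in S$ and $r$.

Finally, $h^{2s}m(h)$ is strictly increasing in $h$. By (A.1), multiplying the right side of (3.1) by a fixed $\Gamma>0$ multiplies its solution by $\Gamma^{y_s}(1+o(1))$, with the same uniformity.
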